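# A Cubic Law for the Gap between Circular and Zero Padding in Convolutional Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for the Lipschitz constant of a convolutional layer, Gram iteration among them, assume circular padding, whereas most networks pad with zeros. We determine how far the circular value can fall below the zero-padded one on an input of side $n$. The known safety factors are $1+O(1/n)$ and $1+O(1/n^2)$. First, we prove that for a given kernel size and number of channels the factor is $1+O(1/n^3)$, uniformly in the weights and in every spatial dimension, and that this order is optimal. Then, we show that the number of channels $c$ matters. In dimension one the worst case is $1+\Theta(\min(c,n)/n^3)$. For unrestricted width we find the exact factor in every dimension: for $3\times3$ filters and even $n$, it is $1/\cos^2\frac{\pi}{2(n-1)}$.

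## 1. Introduction

Robustness certificates for convolutional networks need an upper bound on the spectral norm of each layer. With circular padding, the Fourier transform splits a layer into small matrices (Sedghi et al., 2019), and Gram iteration bounds their norms quickly and from above (Delattre et al., 2023). The latter work uses this value as a proxy for zero-padded layers, and reports that it stays above the zero-padded reference on ResNet18. It also proposes to save time with a Fourier grid smaller than the input.

The proxy is not always an upper bound. In this paper, we ask how badly it can fail, and whether the answer depends on the width of the layer.

Two errors compete. The Fourier grid can miss a peak of the frequency response, which lowers the circular value by order $n^{-2}$. A zero-padded layer cannot excite a single frequency, which can lower its own norm by the same order. Earlier bounds count only the first error. We prove that the second compensates for it up to order $n^{-3}$, for all weights of a given shape. This compensation is partly lost in wide layers, for which we compute the exact worst case. Table 1 summarizes the results.

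**Table 1.** Relative correction that makes the circular value a valid bound for zero padding, at the same input size $n$ and for fixed kernel size.

| Method | Channels | Dimension | Correction | Optimal |
|---|---|---|---|---|
| Delattre et al. (2024) | any | 2 | order $n^{-1}$ | no |
| From Ehlich and Zeller (1964) | any | any | order $n^{-2}$ | no |
| **Theorem 1** | fixed | any | order $n^{-3}$ | in order |
| **Corollary 1** | $c\ge2$ | 1 | order $\min(c,n)\,n^{-3}$ | in order |
| **Theorem 2** | any | any | $\kappa_N^d-1$ | exactly, if the kernel radius divides $n$ |

## 2. Related Work

Several works bound a convolutional layer independently of its input size (Yi, 2020; Araujo et al., 2021; Singla and Feizi, 2021; Grishina et al., 2024). A zero-padded layer is also a submatrix of a circular layer on a strictly larger domain (see Runkel et al., 2021). No correction is needed if the Fourier grid can be enlarged in this way. We study grids no larger than the input. This covers the algorithm of Delattre et al. (2023), and any layer normalized with circular padding and then run with zero padding.

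The closest work is Delattre et al. (2024). Building on Pfister and Bresler (2019), it multiplies the $t$-th circular Gram bound by $(1-2^tr/n)^{-2^{-t}}\ge1+r/n$, where $r$ is the kernel radius. The sampling inequality of Ehlich and Zeller (1964), applied in each of the $d$ variables, gives the factor $\cos^{-d}(\pi r/n)$. Sampling inequalities bound the supremum of the frequency response, so they cannot give a correction below order $n^{-2}$.

For one fixed real scalar symbol with a nondegenerate maximum, the cancellation of the $n^{-2}$ terms can be seen in the eigenvalue asymptotics that go back to Kac, Murdock and Szegő (1953). Those asymptotics are not uniform in the weights. Our filters may depend on $n$, and their singular values may cross or peak along curves.

We borrow several classical tools. The quadratures are Clark measures (Clark, 1972), which generalize Szegő quadrature (Jones et al., 1989). We use Gallagher's (1967) form of the large sieve. The passage to several variables uses the preparation theorem of Parusiński (1994) and Lion and Rolin (1997); its use for Lipschitz trivializations goes back to Parusiński. Theorem 2 uses Toeplitz Schur multipliers (Bennett, 1977). Its smallest case $\kappa_3=9/7$ is a known multiplier norm (Levene, 2014, Proposition 5.1).

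## 3. Background on Convolutional Layers

A filter in dimension $d$, of kernel size $k=2r+1\ge3$, is a family of $c_{\rm out}\times c_{\rm in}$ matrices $K_a$ indexed by $a\in\{-r,\dots,r\}^d$. We set $K_a=0$ for other $a$. Its *width* is $\min(c_{\rm in},c_{\rm out})$. Its symbol and gain are
$$\hat K(\theta)=\sum_aK_ae^{ia\cdot\theta},\qquad f(\theta)=\|\hat K(\theta)\|,$$
where $\|\cdot\|$ is the spectral norm.

The zero-padded layer on inputs of side $m$ is the block matrix $T_m=(K_{u-v})$, with $u,v\in\{0,\dots,m-1\}^d$. The circular layer $C_n$ is defined in the same way on inputs of side $n$, with $u-v$ read modulo $n$. With $\Gamma_n=\frac{2\pi}n\mathbb Z$, one has
$$\|C_n\|=\max_{\omega\in\Gamma_n^d}f(\omega),\qquad\|T_m\|\le\max_\theta f(\theta).$$

We allow complex filters. Separating real and imaginary parts turns a complex filter into a real one with twice as many channels and the same two norms.

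Throughout the paper,
$$3r\le n\le m\le2n,\qquad b=m-n+r.$$
The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants unless stated otherwise. Distances between angles are taken on the circle.

## 4. Lipschitz Constant of Zero-Padded Layers

All proofs are given in the appendices.

### 4.1 Layers of given width

**Theorem 1 (Main result).** *For all $d,r,c$, there is a constant $A=A(d,r,c)$ such that every filter of width at most $c$ satisfies*
$$\|T_m\|\le\Big(1+A\,\frac{m-n+r}{n^3}\Big)\|C_n\|.$$

- *For $d=1$, one can take $A=O(cr^3)$.*
- *For $d=2$, one can take $A=O(c^{11}r^{13})$.*

The case $m=n$ is the cubic law. The case $m>n$ gives the price of a reduced Fourier grid. Both are sharp.

**Proposition 1.** *In every dimension, the following are attained by real filters of kernel size $3$.*

- *With two channels, $\dfrac{\|T_m\|}{\|C_n\|}=\dfrac{1+\cos\frac\pi{m+1}}{1+\cos\frac\pi n}=1+\Theta\Big(\dfrac{m-n+1}{n^3}\Big)$.*
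- *With $c\ge2$ channels and $n$ above an absolute constant, $\dfrac{\|T_n\|}{\|C_n\|}-1\gtrsim\dfrac{\min(c,n)}{n^3}$.*

Theorem 1 rests on a one-dimensional inequality that does not involve the width. For $0\le\epsilon\le1/2$, an *$\epsilon$-grid* is a subset $\Lambda=\phi^{-1}(\Gamma_n)$ of the circle, where $\phi(\theta)-\theta$ is $2\pi$-periodic and $\epsilon$-Lipschitz.

**Proposition 2.** *Let $d=1$, let $\Lambda$ be an $\epsilon$-grid, and let $\gamma,\eta\ge0$. Let $\Phi$ be holomorphic in the unit disc, with positive real part and $\Phi(0)=1$. If*
$$f(\theta)\le\gamma+\eta\,\operatorname{dist}(\theta,\Lambda)\,\big|\Phi(e^{-1/n+i\theta})\big|\quad\text{for all }\theta,$$
*then $\|T_m\|-\gamma\lesssim\eta\,(\epsilon+b/n)$.*

In dimension one, the gain exceeds $\|C_n\|$ on only $O(cr)$ cells of the grid, and we concentrate $\Phi$ on these cells. In higher dimension, a ridge of the gain can cross many cells. We then remove the variables one at a time, and deform the grid so that it follows the ridges. This is the purpose of $\epsilon$.

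### 4.2 Layers of arbitrary width

For $N\ge3$, set $q=N-1$ and define $\alpha$ and $\kappa_N$ as follows.

- If $N$ is even, $\alpha=\frac\pi{2q}$ and $\kappa_N=1/\cos\alpha$.
- If $N$ is odd, $\alpha$ is the unique solution in $(0,\frac\pi{2q})$ of $\cos q\alpha=\sin^2\frac\alpha2$, and $\kappa_N=1+2\tan^2\frac\alpha2$.

In both cases, $\kappa_N=1+\frac{\pi^2}{8N^2}+O(N^{-3})$.

**Theorem 2.** *Let $N=\lfloor n/r\rfloor$. Every filter satisfies*
$$\|T_n\|\le\kappa_N^d\,\|C_n\|.$$
*If $r$ divides $n$, equality holds for a nonzero real filter with $N^d$ channels.*

Gram iteration converges to $\|C_n\|$ from above. Its output multiplied by $\kappa_N^d$ is therefore a certified bound for zero padding at every iteration. When $r$ divides $n$, no smaller factor has this property for all filters.

Theorem 1, Proposition 1 and Theorem 2 together describe the whole transition in dimension one.

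**Corollary 1.** *Let $d=1$, $c\ge2$, and let $n$ be large. The supremum of $\|T_n\|/\|C_n\|$ over nonzero real filters of width at most $c$ is $1+\Theta(\min(c,n)/n^3)$, with constants depending only on $r$.*

## 5. Numerical Values

Table 2 evaluates the formulas above. The worst case needs $n^2$ channels, which the last stages of a ResNet18 have. On a $4\times4$ feature map, a layer certified as $1$-Lipschitz with circular padding can have Lipschitz constant $4/3$ with zero padding.

**Table 2.** Safety factors for $3\times3$ filters on $n\times n$ inputs, to three decimals.

| $n$ | 4 | 7 | 8 | 14 | 16 |
|---|---|---|---|---|---|
| Sampling bound $\cos^{-2}(\pi/n)$ | 2.000 | 1.232 | 1.172 | 1.052 | 1.040 |
| **Exact factor $\kappa_n^2$** | 1.333 | 1.069 | 1.052 | 1.015 | 1.011 |

## 6. Conclusion

For a layer of given shape, circular padding underestimates the Lipschitz constant by at most order $n^{-3}$. Wide layers can reach order $n^{-2}$, with a constant that we determined exactly.

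We have not found the optimal dependence on the width for $d\ge2$. Our constant is polynomial in $c$ for $d=2$, with a crude exponent, and it is not explicit for $d\ge3$. Whether Corollary 1 holds in every dimension remains open.

## A. The One-Dimensional Inequality

### A.1 Proof of Proposition 2

Write $\phi(\theta)=\theta+\delta(\theta)/n$ and $M=b+n\epsilon$, so that $\delta$ is $M$-Lipschitz. Set
$$\tau(\theta)=\operatorname{dist}(\theta,\Lambda),\qquad W(\theta)=|\Phi(e^{-1/n+i\theta})|.$$
For $\lambda\in\Lambda$, let $V_\lambda$ be the arc of points whose nearest node is $\lambda$. The gaps of $\Lambda$ and the lengths of these arcs lie in $[\frac{4\pi}{3n},\frac{4\pi}n]$. In particular, $\tau\le2\pi/n$.

We construct a probability measure $\mu$ that agrees with $d\theta/2\pi$ on trigonometric polynomials of degree less than $n+b$, and satisfies
$$\int_{V_\lambda}\tau W\,d\mu\lesssim M/n^2\quad\text{for all }\lambda\in\Lambda.\tag{1}$$

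**Step 1: discretizing $\Phi$.** Let $\varrho=e^{-1/(2n)}$, and define
$$\nu_\lambda=\int_{V_\lambda}\operatorname{Re}\Phi(\varrho e^{it})\frac{dt}{2\pi},\qquad H(\theta)=\sum_{\lambda\in\Lambda}\nu_\lambda\cot\frac{\theta-\lambda}2.$$
The weights $\nu_\lambda$ are positive and sum to $1$. With $E(u)=\frac{1+\varrho e^{iu}}{1-\varrho e^{iu}}$, the Schwarz formula reads
$$\Phi(\varrho^2e^{i\theta})=\int E(\theta-t)\operatorname{Re}\Phi(\varrho e^{it})\frac{dt}{2\pi}.$$
The Poisson kernel $\operatorname{Re}E(u)$ is of exact order $n^{-1}(|u|+1/n)^{-2}$.

Let $\theta\in V_\lambda$. For $t\in V_\lambda$, we have $|E(\theta-t)|\lesssim n\lesssim\operatorname{Re}E(\theta-t)$. For $t\in V_{\lambda'}$ with $\lambda'\ne\lambda$, we have $|t-\lambda'|\le2\pi/n$ and $|\theta-\lambda'|\ge\frac{2\pi}{3n}$. Hence $|\theta-\lambda'|\gtrsim|\theta-t|+1/n$, and
$$\Big|E(\theta-t)-i\cot\frac{\theta-\lambda'}2\Big|=\frac{2|\varrho e^{i(\theta-t)}-e^{i(\theta-\lambda')}|}{|1-\varrho e^{i(\theta-t)}|\,|1-e^{i(\theta-\lambda')}|}\lesssim\operatorname{Re}E(\theta-t).$$
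Integrating in $t$ gives
$$\Big|\Phi(\varrho^2e^{i\theta})-iH(\theta)+i\nu_\lambda\cot\frac{\theta-\lambda}2\Big|\lesssim\operatorname{Re}\Phi(\varrho^2e^{i\theta})\lesssim n\nu_\lambda.$$
The last step is Harnack's inequality, since $\varrho^2e^{i\theta}$ is at bounded hyperbolic distance from $\varrho e^{it}$ for $t\in V_\lambda$. Therefore
$$\tau W\lesssim\tau|H|+\nu_\lambda\quad\text{on }V_\lambda\setminus\{\lambda\}.\tag{2}$$

**Step 2: an inner function that follows $\Lambda$.** Let
$$F(z)=\sum_\lambda\nu_\lambda\frac{e^{i\lambda}+z}{e^{i\lambda}-z},\qquad\text{so that }F(e^{i\theta})=iH(\theta).$$
Its real part is positive inside the circle and negative outside. Its zeros are thus the points $e^{i\zeta}$ with $H(\zeta)=0$. They are simple, one in each gap of $\Lambda$, because $H'<0$. Put $\sigma=1/H$. The Blaschke product $B=(F-1)/(F+1)$ vanishes at $0$ and equals $e^{2i\arctan\sigma}$ on the circle.

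Define $G(\theta)=\sum_\lambda\nu_\lambda\delta(\lambda)\cot\frac{\theta-\lambda}2$. Since $|u\cot(u/2)|\le2$ for $|u|\le\pi$,
$$|G-\delta H|\le2M.\tag{3}$$
For real $a$, the function $\psi_a=(G+a)/H$ is rational in $e^{i\theta}$ and real on the circle. Its only possible poles are simple ones at the zeros $\zeta$ of $H$. Its partial fraction expansion is
$$\psi_a(\theta)=\text{real constant}-\sum_\zeta\frac{G(\zeta)+a}{2|H'(\zeta)|}\cot\frac{\theta-\zeta}2.$$
By (3), $|G(\zeta)|\le2M$. Between the points $\zeta$, the function $\psi_{2M}$ is therefore nondecreasing and $\psi_{-2M}$ is nonincreasing. Set
$$\psi=\psi_{3M}=\psi_{2M}+M\sigma=\psi_{-2M}+5M\sigma.$$
Then $M\sigma'\le\psi'\le5M\sigma'$, and $|\psi-\delta|\le5M|\sigma|$ by (3). The expansion also shows that $e^{i\psi}$ extends holomorphically to the disc, with modulus less than $1$ and radial limit $0$ at each $e^{i\zeta}$.

Let $\Theta=z^nB^be^{i\psi}$. On the circle, away from the points $\zeta$, we have $\Theta=e^{i\chi}$ with $\chi=n\theta+\psi+2b\arctan\sigma$. Since $b\le M$,
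$$n+M\sigma'\le\chi'\le n+7M\sigma',\qquad|\chi-n\phi|\le7M|\sigma|.\tag{4}$$

**Step 3: the quadrature.** By the Herglotz theorem, there is a probability measure $\mu$ with
$$\frac{1+\Theta(z)}{1-\Theta(z)}=\int\frac{e^{it}+z}{e^{it}-z}\,d\mu(t).$$
The left side is $1+O(z^{n+b})$ at the origin, so $\mu$ is exact in degrees less than $n+b$. Integrating translates of the Fejér kernel of degree $n-1$ gives $\mu(V_\lambda)\lesssim1/n$.

Away from the points $\zeta$, the left side extends meromorphically across the circle and is imaginary on it. At each $\zeta$, it is radially bounded, so $\mu$ has no atom there. Hence $\mu$ consists of atoms of mass $1/\chi'$ at the points where $\chi\in2\pi\mathbb Z$. As $\phi^{-1}$ is $2$-Lipschitz, (4) shows that every atom satisfies
$$\tau\le\frac{14}n\min(1,M|\sigma|).\tag{5}$$

An atom at $\lambda$ contributes nothing to (1). At the other atoms, $\tau|H|\le14M/n$. The first term of (2) therefore contributes $O(M/n^2)$.

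For the second term, note that $\sigma'=\sigma^2|H'|\ge2\nu_\lambda\sigma^2/\tau^2$ on $V_\lambda\setminus\{\lambda\}$. By (4) and (5), an atom in this set satisfies
$$\frac{\nu_\lambda}{\chi'}\le\frac{\tau^2}{2M\sigma^2}\lesssim\frac M{n^2}\min\big(1,(M\sigma)^{-2}\big).$$
The zeros of $H$ cut $V_\lambda$ into at most three intervals, and $\sigma$ increases on each. On the part of one interval where $M\sigma\in[l,l+1)$, with $l\in\mathbb Z$, the phase $\chi$ increases by at most $4\pi+7$. That part thus contains at most four atoms. Summing over $l$ gives $\nu_\lambda\,\mu(V_\lambda\setminus\{\lambda\})\lesssim M/n^2$. This proves (1).

**Step 4: the norm.** Let $x,y$ be unit vectors. Write $\hat x(\theta)=\sum_{j=0}^{m-1}x_je^{ij\theta}$, define $\hat y$ likewise, and set $p=(|\hat x|^2+|\hat y|^2)/2$. Both $p$ and $\hat y^*\hat K\hat x$ have degree at most $m-1+r<n+b$. Hence $\int p\,d\mu=1$, and by (1),
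$$|y^*T_mx|=\Big|\int\hat y^*\hat K\hat x\,d\mu\Big|\le\int fp\,d\mu\le\gamma+O\Big(\frac{\eta M}{n^2}\Big)\sum_\lambda\sup_{V_\lambda}p.$$
On any arc $V$, we have $\sup_Vp\le|V|^{-1}\int_Vp+\int_V|p'|$. Since $\|\hat x'\|_2\le m\|\hat x\|_2$, and likewise for $y$, the last sum is $O(n+m)=O(n)$. Finally, $M/n=\epsilon+b/n$. ∎

### A.2 Two choices of $\Phi$

**Lemma 1.** *Let $d=1$, let $\Lambda$ be an $\epsilon$-grid, and let $\tau=\operatorname{dist}(\cdot,\Lambda)$.*

*(i) If the width is at most $c$, if $f<\gamma$ on $\Lambda$, and if $\max(f,\gamma)$ is $L$-Lipschitz, then*
$$\|T_m\|-\gamma\lesssim\frac{crL}n\Big(\epsilon+\frac bn\Big).$$

*(ii) If $S$ is a set of $J\ge1$ angles and $f\le\gamma+\dfrac{\eta\,\tau}{\operatorname{dist}(\cdot,S)+1/n}$, then*
$$\|T_m\|-\gamma\lesssim J^4\eta\Big(\epsilon+\frac bn\Big).$$

*Proof.* (i) After passing to the adjoint filter if needed, $c_{\rm in}\le c$. The trigonometric polynomial $\det(\gamma^2I-\hat K^*\hat K)$ has degree at most $2rc$ and is positive on $\Lambda$. It therefore has at most $4rc$ zeros $s$. If it has none, then $f<\gamma$ everywhere and we are done.

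Otherwise, let $\Phi$ be the average of $(e^{is}+z)/(e^{is}-z)$ over these zeros. A point $\theta$ with $f(\theta)>\gamma$ lies within $2\pi/n$ of a zero. At such a point, $\operatorname{Re}\Phi(e^{-1/n+i\theta})\gtrsim n/(rc)$ and $f(\theta)\le\gamma+L\tau(\theta)$. Apply Proposition 2 with $\eta=O(crL/n)$.

(ii) View $S$ as a subset of the unit circle, and set
$$\Phi_0(z)=\sum_{s,s'\in S}\frac1{D_{ss'}},\qquad D_{ss'}=1-\bar sz+|s-s'|.$$
Each term has positive real part in the disc, and $0<\Phi_0(0)\le J^2$. Fix $z$ in the disc. Let $s_0$ be a nearest point of $S$, and put $\rho=|z-s_0|$ and $Y=3J^2$. We claim that $|\Phi_0(z)|\ge1/(4Y\rho)$.

Suppose that some $s'$ has $h=|s'-s_0|\in[\rho/Y,Y\rho]$. Then
$$\operatorname{Re}\Phi_0\ge\operatorname{Re}\frac1{D_{s_0s'}}\ge\frac h{(\rho+h)^2}\ge\frac1{4Y\rho}.$$

Otherwise, each $s\in S$ is either *near*, with $|s-s_0|<\rho/Y$, or *far*, with $|s-s_0|>Y\rho$. Put $D_0=D_{s_0s_0}$, so $|D_0|=\rho$.

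- If $s,s'$ are both near, then $|D_{ss'}-D_0|<\rho$, so $\operatorname{Re}(D_0/D_{ss'})>0$.
- If one of them is far, then $|D_{ss'}|\ge\max(|s-z|,|s-s'|)\ge(Y-1)\rho$.

Thus $\operatorname{Re}(D_0\Phi_0)\ge1-J^2/(Y-1)\ge1/2$, which proves the claim.

For $z=e^{-1/n+i\theta}$, we have $\rho\le\operatorname{dist}(\theta,S)+1/n$. Apply Proposition 2 to $\Phi=\Phi_0/\Phi_0(0)$. ∎

## B. Proof of Theorem 1

### B.1 Preliminaries and dimension one

Normalize the filter so that $\max f=1$. For $0\le j\le d$, freeze the first $j$ frequencies of $\hat K$ at $\theta\in\mathbb R^j$. Let $g_j(\theta)$ be the norm of the zero-padded layer of side $m$ in the remaining variables. Thus $g_d=f$ and $g_0=\|T_m\|$.

Each $g_j$ is at most $1$, and is the norm of a matrix trigonometric polynomial of degree at most $r$ in each variable. For fixed $x\in\mathbb R^{j-1}$, the function $y\mapsto g_j(x,y)$ is the gain of a one-dimensional filter whose zero-padded norm is $g_{j-1}(x)$.

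The Bernstein–Szegő inequality states that a real trigonometric polynomial $p$ of degree at most $r$ with $|p|\le1$ satisfies $p'^2\le r^2(1-p^2)$. Each $g_j$ is a supremum of such polynomials, so $\arccos g_j$ is $r$-Lipschitz in each variable.

Applied in one variable at a time, this argument gives $\|C_n\|\ge\cos^d(\pi r/n)\ge2^{-d}$. It therefore suffices to bound $\|T_m\|-\|C_n\|$. It also gives $\arccos\|C_n\|\le\pi dr/n$. Hence, for $\gamma\in[\|C_n\|,1]$,
$$1-\gamma\le\frac12\Big(\frac{\pi dr}n\Big)^2,\qquad\max(g_j,\gamma)\text{ is }\frac{\pi dr^2}n\text{-Lipschitz in each variable}.\tag{6}$$

If $\|C_n\|=1$, there is nothing to prove. For $d=1$, apply Lemma 1(i) with $\Lambda=\Gamma_n$ and $L=\pi r^2/n$, and let $\gamma$ decrease to $\|C_n\|$. This gives $A=O(cr^3)$.

### B.2 Transport between fibers

Here "subanalytic" means globally subanalytic. We use the following form of the preparation theorem (Cluckers and Miller, 2011, Theorem 2.4).

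**Preparation theorem.** *Let $\mathcal F$ be a finite set of subanalytic functions of $(x,y)\in X\times[0,2\pi]$, with $X$ subanalytic. The domain has a finite partition into subanalytic graphs $\{y=u(x)\}$ and bands $\{u(x)<y<v(x)\}$ over subsets of $X$, with the following property. Each band has a subanalytic center $\xi(x)$ whose graph does not meet it, and on that band each $h\in\mathcal F$ has the form*
$$h=Q_0\cdot U(Q_1,\dots,Q_s),\qquad Q_i=a_i(x)\,|y-\xi(x)|^{q_i}.$$
*The $a_i$ are subanalytic and the $q_i$ are rational. The map $(Q_1,\dots,Q_s)$ is bounded, and $U$ is analytic and nonvanishing near the closure of its image.*

A *gauge* is a pseudometric of the form
$$\ell(u,u')=\max_{h\in\mathcal F}|\log h(u)-\log h(u')|,$$
where $\mathcal F$ is a finite set of positive subanalytic functions, not necessarily continuous.

**Lemma 2.** *Let $\ell$ be a gauge on $X\times[0,2\pi]$. There are a gauge $\ell'$ on $X$, a constant $R$, and sets $S_x\subset[0,2\pi]$ of at most $R$ points, containing $0$ and $2\pi$, with the following properties.*

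*(a) If $t=\ell'(x,x')<1$, there is a piecewise affine bijection $\phi$ of $[0,2\pi]$ with slopes in $[e^{-t},e^t]$ such that*
$$\ell\big((x,y),(x',\phi(y))\big)\le Rt\quad\text{for all }y.$$

*(b) If $y\notin S_x$ and $|y-y'|\le\frac12\operatorname{dist}(y,S_x)$, then*
$$\ell\big((x,y),(x,y')\big)\le R\,\frac{|y-y'|}{\operatorname{dist}(y,S_x)}.$$

*Proof.* Prepare the family $\mathcal F$ that defines $\ell$. Partition $X$ into finitely many subanalytic pieces such that, over each piece:

- the same graphs and bands are present;
- each $a_i$ has constant sign, possibly zero;
- the graphs, band boundaries, centers and the constants $0,2\pi$ occur in a fixed order.

Call the distinct functions in this last list $\xi_1<\dots<\xi_p$, and let $S_x$ be the set of their values in $[0,2\pi]$.

Define $\ell'$ by the following functions. First take the function equal to $e^l$ on the $l$-th piece. Then, for each piece, take the gaps $\xi_{i+1}-\xi_i$, the nonzero $|a_i|$, and the functions $h(x,\xi_i(x))$ for $h\in\mathcal F$ and $\xi_i\in[0,2\pi]$. Extend these by $1$ outside the piece.

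The function $\log|U|$ is Lipschitz on the compact closure of the image. Bounded numbers $Q,Q'$ of the same sign satisfy $|Q-Q'|\le\text{const}\cdot|\log(Q/Q')|$. So two points of one band over one piece satisfy
$$\ell\big((x,y),(x',y')\big)\le\text{const}\cdot\Big(\ell'(x,x')+\Big|\log\frac{|y-\xi(x)|}{|y'-\xi(x')|}\Big|\Big).\tag{7}$$

For (a), the points $x,x'$ lie in the same piece because $t<1$. Let $\phi$ send each $\xi_i(x)$ to $\xi_i(x')$ and be affine in between. It fixes $0$ and $2\pi$. Its slopes are ratios of gaps, so it distorts all distances by a factor in $[e^{-t},e^t]$. For $y\notin S_x$, the claim follows from (7). For $y\in S_x$, it follows from the definition of $\ell'$.

For (b), both points lie in the same band, and $|y-\xi(x)|\ge\operatorname{dist}(y,S_x)$. Apply (7). ∎

### B.3 Arbitrary dimension

In this subsection, constants may depend on $d,r,c$.

Passing to the adjoint, we may assume $c_{\rm in}\le c$. The ranges of the $K_a$ then span at most $ck^d$ dimensions. After an isometric change of output coordinates and the addition of zero channels, all filters have shape $ck^d\times c$.

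Let $X_0$ be the finite-dimensional real space of pairs $(K,\gamma)$, and let $X_j=X_0\times[0,2\pi]^j$. The subset of $X_d$ where $\|\hat K(\theta)\|>\gamma$ is subanalytic. Let $\ell_d$ be the gauge defined by the function equal to $e$ on this subset and to $1$ elsewhere. Lemma 2 successively produces gauges $\ell_{d-1},\dots,\ell_0$ on $X_{d-1},\dots,X_0$. These gauges and their constants do not depend on $n$ or $m$.

Now fix a normalized filter $K$ and $\gamma=\|C_n\|$, and drop them from the notation. We prove by downward induction on $j$ that
$$g_j(\theta)-\gamma\lesssim\frac1{n^2}\Big(\frac bn+\ell_j(\theta,\omega)\Big)\quad\text{for all }\theta\in[0,2\pi]^j,\ \omega\in(\Gamma_n\cap[0,2\pi])^j.\tag{8}$$
The case $j=0$ is the theorem.

For $j=d$, we have $f(\omega)\le\gamma$. If $f(\theta)>\gamma$, then $\ell_d(\theta,\omega)=1$, and (8) follows from (6).

Assume (8) for $j$. Fix $x\in[0,2\pi]^{j-1}$ and a grid point $\omega$ of the same dimension, and put $t=\ell_{j-1}(x,\omega)$. If $t>1/4$, the claim for $j-1$ follows from (6).

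Otherwise, take $\phi$ from Lemma 2(a) with $x'=\omega$. Then $\Lambda=\phi^{-1}(\Gamma_n)$ is a $2t$-grid. Given $y$, let $\lambda\in\Lambda$ be a nearest node, at distance $\tau\le2\pi/n$. The point $(\omega,\phi(\lambda))$ is a grid point, within $\ell_j$-distance $Rt$ of $(x,\lambda)$. We claim that
$$g_j(x,y)-\gamma\lesssim\frac1{n^2}\Big(\frac bn+t\Big)+\frac1{n^2}\cdot\frac\tau{\operatorname{dist}(y,S_x)+1/n}.$$

- If $\operatorname{dist}(y,S_x)\ge4\pi/n$, apply (8) at $(x,y)$, and bound the gauge by Lemma 2(b) and the triangle inequality.
- If $\operatorname{dist}(y,S_x)<4\pi/n$, apply (8) at $(x,\lambda)$. By (6), moving to $(x,y)$ adds $O(\tau/n)$, which the last term absorbs.

Apply Lemma 1(ii) to the filter with gain $g_j(x,\cdot)$, with the first term on the right included in $\gamma$. It gives $g_{j-1}(x)-\gamma\lesssim n^{-2}(b/n+t)$, which is (8) for $j-1$.

### B.4 A polynomial constant in dimension two

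Constants are absolute again. Assume $c_{\rm in}\le c$, and fix $\gamma\in(\|C_n\|,1]$.

The expression $\det(\gamma^2I-\hat K^*\hat K)$ is a Laurent polynomial in $z=e^{ix}$ and $w=e^{iy}$. It is real on the torus and nonzero on the grid. Let $P(z,w)$ be a squarefree polynomial, not divisible by $z$ or $w$, with the same zeros in $(\mathbb C\setminus\{0\})^2$. Its degree in each variable is at most $D=4rc$.

View $P$ as a polynomial in $w$. Let $S$ consist of the angle $0$ and the arguments of the nonzero roots of its leading coefficient, constant coefficient and discriminant. Then $|S|\lesssim D^2$. On the disc of center $e^{ix}$ and radius $\operatorname{dist}(x,S)/\pi$, the roots $w_l(z)$ of $P$ are holomorphic, distinct and nonzero.

For $l\ne l'$, the function $h=w_l/w_{l'}-1$ has no zero on that disc. If it is not constant, it takes each value at most $2D^2$ times. Indeed, $w_l=\zeta w_{l'}$ forces the resultant in $w$ of $P(z,w)$ and $P(z,\zeta w)$ to vanish. This resultant has degree at most $2D^2$ in $z$, and vanishes identically for only finitely many $\zeta$. The open mapping theorem extends the bound to those values.

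A zero-free $p$-valent function on the unit disc satisfies $|h'(0)|\le4p|h(0)|$ (Hayman, 1994, Chapter 5). Therefore
$$|h'(e^{ix})|\lesssim\frac{D^2\,|h(e^{ix})|}{\operatorname{dist}(x,S)}.\tag{9}$$

Fix $x$. Let $\omega\in\Gamma_n$ be nearest to $x$, and put $\tau=|x-\omega|$ and $\rho=\operatorname{dist}(x,S)+1/n$. We claim that
$$g_1(x)-\gamma\lesssim\frac{cr^3}{n^2}\Big(\frac bn+\frac{D^2\tau}\rho\Big).\tag{10}$$

Let $R_0$ be a large absolute constant. If $\rho\le R_0D^2/n$, apply Lemma 1(i) to $f(\omega,\cdot)$ and then use (6) for $g_1$.

Suppose $\rho>R_0D^2/n$. Between $x$ and $\omega$, the distance to $S$ stays above $\rho/2$. There the roots are simple, and their set is invariant under $w\mapsto1/\bar w$. So no root joins or leaves the unit circle.

By (9), each arc between consecutive unimodular roots changes in length by a factor $e^{O(D^2\tau/\rho)}$. Let $\phi$ be the piecewise affine map that sends these roots over $x$ to their continuations over $\omega$, or the identity if there are none. Then $\Lambda=\phi^{-1}(\Gamma_n)$ is an $\epsilon$-grid with $\epsilon\lesssim D^2\tau/\rho$, and $\epsilon\le1/2$ for large $R_0$.

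Since $f=\gamma$ implies $P=0$, the sign of $f-\gamma$ is constant on each moving open arc. Hence $f(x,\cdot)<\gamma$ on $\Lambda$. Lemma 1(i) and (6) give (10).

Finally, apply Lemma 1(ii) to $g_1$, with $\epsilon=0$ and $J\lesssim D^2$. This gives $\|T_m\|-\gamma\lesssim cr^3D^{10}b/n^3$. Letting $\gamma$ decrease to $\|C_n\|$ yields $A=O(c^{11}r^{13})$. ∎

## C. Proof of Proposition 1

A filter acting along one axis has the same two norms in every dimension, so we take $d=1$. We give complex filters, which become real when the channels are doubled.

For the first claim, take $\hat K(\theta)=1+\cos(\theta-\pi/n)$. Its maximum on $\Gamma_n$ is $1+\cos\frac\pi n$. Its tridiagonal Toeplitz matrix has norm $1+\cos\frac\pi{m+1}$.

For the second claim, let $p=\min(\lfloor c/2\rfloor,\lfloor\epsilon_0n\rfloor)$, where $\epsilon_0$ is a small absolute constant. For $l=1,\dots,p$, choose $\theta_l\in\Gamma_n+\pi/n$ within $\pi/n$ of $2\pi l/p$. With $\mathbf 1\in\mathbb R^p$ the vector of ones, define
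$$L(\theta)=\operatorname{diag}\big(1-e^{i(\theta-\theta_l)}\big),\qquad Q=L^*(I+\mathbf 1\mathbf 1^\top)^{-1}L,\qquad\hat K=4I-Q.$$
Since $0\preceq Q\preceq4I$, we have $\|C_n\|=4-\lambda_C$ and $\|T_n\|=4-\lambda_T$. Here $\lambda_C$ and $\lambda_T$ are the smallest eigenvalues of the circulant and Toeplitz matrices of $Q$. Put $s=2\sin\frac\pi{2n}$.

**Circular padding.** At a grid point, every diagonal entry of $L$ has modulus at least $s$. Apart from the smallest entry, the inverse squares of the moduli sum to $O(p^2)$. Since $Q^{-1}=L^{-1}(I+\mathbf 1\mathbf 1^\top)L^{-*}$,
$$1/\lambda_C\le\frac2{s^2}+O(p^2)=\frac2{s^2}\big(1+O(p^2/n^2)\big).\tag{11}$$

**Zero padding.** Substitute $x_{j,l}=e^{-ij\theta_l}\xi_{j,l}$. The Toeplitz matrix of $Q$ becomes $\nabla^*R^{-1}\nabla$. Here $(\nabla\xi)_j=\xi_j-\xi_{j-1}$ for $0\le j\le n$, with $\xi_{-1}=\xi_n=0$. The matrix $R$ is block diagonal with blocks $I+v_jv_j^*$, where $v_j=(e^{ij\theta_l})_l$.

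Let $J^0_j=\cos(\pi j/n)\mathbf 1$ and $\varphi=\nabla^*J^0$, so that $\|\varphi\|^2=nps^2/2$. Solve $\nabla^*R^{-1}\nabla\xi=\varphi$, and put $J=R^{-1}\nabla\xi$. Since $\nabla^*J=\nabla^*J^0$, we have $J_j=J^0_j+u$ for a constant vector $u$. Therefore
$$\frac{\|\varphi\|^2}{\lambda_T}\ge\varphi^*\xi=\sum_{j=0}^n\big(|J_j|^2+|v_j^*J_j|^2\big).$$

As $\sum_jJ_j^0=0$, we have $\sum_j|J_j|^2\ge np/2+n|u|^2$. The $2p$ angles $\theta_l\pm\pi/n$ are distinct points of $\Gamma_n$. Parseval's identity gives $\sum_{j<n}|v_j^*J_j^0|^2=np/2$, and the term $j=n$ equals $p^2$. With $h=\sum_jv_jv_j^*J^0_j$, it follows that
$$\varphi^*\xi\ge np+p^2+n|u|^2-2|h||u|\ge np+p^2-|h|^2/n.$$

Summing geometric series gives
$$h_l=\frac i2\sum_{l'\ne l}\sum_\pm\cot\frac{\theta_l-\theta_{l'}\pm\pi/n}2.$$
Compare this with $\sum_{a=1}^{p-1}\cot(\pi a/p)=0$. Each argument moves by $O(1/n)$, so
$$|h_l|\lesssim\frac1n\sum_{a\ge1}\frac{p^2}{a^2}\lesssim\frac{p^2}n.$$
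Hence $|h|^2/n\lesssim p^5/n^3$. For small $\epsilon_0$, we obtain
$$1/\lambda_T\ge\frac2{s^2}\Big(1+\frac p{2n}\Big).$$
Together with (11), this gives $\lambda_C-\lambda_T\gtrsim s^2p/n\gtrsim p/n^3$. Since $\|C_n\|\le4$ and $p\gtrsim\min(c,n)$, the claim follows. ∎

## D. Proof of Theorem 2

Write $\kappa=\kappa_N$ and $q=N-1$.

**Upper bound.** Define
$$g(j)=\begin{cases}\cos(j\alpha)\Big(\frac{\kappa+1}2-\frac{\kappa-1}2(-1)^j\Big),&N\text{ even},\\[2mm]\frac{\kappa+1}2\cos(j\alpha)-\frac{\kappa-1}2(-1)^j,&N\text{ odd}.\end{cases}$$
In both cases, $g(0)=g(\pm1)=1$ and $g(\pm q)=0$. Moreover, $g(j)=\sum_la_le^{ijt_l}$ with real $t_l$ and $\sum_l|a_l|\le\kappa$.

Cut $\{0,\dots,n-1\}$ into $N$ consecutive intervals of length at least $r$. Let $\beta(u)\in\{0,\dots,q\}$ be the index of the interval containing $u$. If $|u-v|\le r$, then $|\beta(u)-\beta(v)|\le1$. If $|u-v|\ge n-r$, then $|\beta(u)-\beta(v)|=q$.

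In dimension one, multiplying block $(u,v)$ of $C_n$ by $g(\beta(u)-\beta(v))$ therefore removes exactly the wrapped blocks. So
$$T_n=\sum_la_lD_lC_nD_l^*,\qquad D_l=\operatorname{diag}(e^{it_l\beta(u)}),$$
where $D_l$ acts as the identity on channels. This gives $\|T_n\|\le\kappa\|C_n\|$. In dimension $d$, apply the same multiplier in each coordinate.

**An extremal matrix.** Define $P$ on vectors $(v_0,\dots,v_q)$ by $(Pv)_j=(v_{j-1}+v_{j+1})/2$ for $0<j<q$, and
$$(Pv)_0=(1-p)v_0+pv_1-wv_q,\qquad(Pv)_q=(1-p)v_q+pv_{q-1}-wv_0.$$
For even $N$, take $p=1$ and $w=\sin\alpha$. For odd $N$, take $p=\frac{2\sin q\alpha}{2\sin q\alpha+\sin\alpha}$ and $w=2(1-p)$. In both cases,
$$p\sin\alpha=w\sin q\alpha,\qquad(1-p)(1-\cos\alpha)=w\cos q\alpha.\tag{12}$$
The matrix $P$ is self-adjoint for the inner product with weight $1/(2p)$ at both ends and weight $1$ elsewhere.

By (12), the vectors $(\sin j\alpha)_j$ and $(\cos j\alpha)_j$ satisfy $Pv=(\cos\alpha)v$ in row $0$. They also do so in the interior rows. Their span is invariant under $j\mapsto q-j$, so the equation holds in row $q$ too.

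Deleting row and column $0$ leaves a nonnegative matrix with the positive eigenvector $(\sin j\alpha)_{j\ge1}$. By Perron–Frobenius, the quadratic form of $(\cos\alpha)I-P$ is nonnegative on the hyperplane $v_0=0$. This operator also has the null vector $(\cos j\alpha)_j$ outside that hyperplane. Hence all eigenvalues of $P$ are at most $\cos\alpha$.

Let $\Sigma=\operatorname{diag}((-1)^j)$.

- For even $N$, we have $\Sigma P\Sigma=-P$. So $P'=P$ has spectral radius $\cos\alpha$.
- For odd $N$, the matrix $I-\Sigma P\Sigma$ is nonnegative with row sums $2$, so the eigenvalues of $P$ are at least $-1$. Thus $P'=P+\sin^2(\alpha/2)I$ has spectral radius $\cos^2(\alpha/2)$.

Delete the two corner entries $-w$ from $P'$. The constant vector becomes an eigenvector, with eigenvalue $1$ for even $N$ and $1+\sin^2(\alpha/2)$ for odd $N$. In both cases, this is $\kappa$ times the spectral radius of $P'$. Conjugating by the square roots of the weights gives a real symmetric cyclic tridiagonal matrix $Z$ whose tridiagonal part $Z^\circ$ satisfies $\|Z^\circ\|\ge\kappa\|Z\|$.

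**An extremal filter.** With channel indices taken modulo $N$, define
$$K_a=\sum_jZ_{j+a,j}\,e_{j+a}e_j^\top,\qquad a\in\{-1,0,1\}.$$
For $\omega\in\Gamma_N$, the matrix $\hat K(\omega)$ is the conjugate of $Z$ by $\operatorname{diag}(e^{ij\omega})$. So $\|C_N\|=\|Z\|$. The submatrix of $T_N$ on the coordinates whose channel index equals their position is $Z^\circ$. So $\|T_N\|\ge\kappa\|C_N\|$.

If $n=rN$, place the three taps at offsets $-r,0,r$. Both layers then split into $r$ copies of the previous ones. The $d$-fold tensor power of this filter has $N^d$ channels and attains $\kappa^d$. ∎
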